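# Nearly Tight Pathwise Covariance Bounds for Scheduling Vector Sensors in Continuous-Discrete Kalman Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely actual measurement times can follow the mean covariance bound that Al Ahdab, Leth and Tan use to plan Poisson measurement rates for the Continuous-Discrete Kalman Filter (CD-KF). A schedule may use $\rho$ times the planned number of measurements. It must keep the filter covariance below $\kappa$ times the bound, at all times and in all directions. We consider linear time-varying models whose matrices are not altered by measuring, with at most $q$ outputs per sensor and simultaneous measurements allowed. We prove that the best worst-case factor satisfies $\rho\log\kappa=\log q+O(\log\log q)$ as $q\to\infty$, uniformly in $\rho>0$. At the planned budget, the loss is therefore $q$ up to logarithmic factors. The lower bound comes from set covering. The upper bound comes from a deterministic causal rule whose factor does not depend on the state dimension, the number of sensors, the horizon, the dynamics or the noise. For each fixed $\rho>1$, a randomized rule attains the same exponent $1/\rho$ almost surely while keeping every sensor's mean rate within $\rho$ times its planned rate.

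## 1. Introduction

The Kalman filter is the standard estimator for linear state-space models. When a continuous-time state is observed at isolated instants, the error covariance depends on the measurement times and the sensors used, but not on the measured values. It can therefore be planned in advance. Consider a satellite that images ground targets with a camera of $q$ pixels. Its battery pays for each exposure, while its mission requires every target to be known accurately at every moment.

Al Ahdab et al. (2025) make such problems tractable by optimizing rates instead of times. They model measurements as Poisson arrivals, bound the mean covariance by the solution $\hat\Sigma$ of a differential equation, and impose their constraints on $\hat\Sigma$. They then convert the rates into times by Wasserstein quantization. They prove no covariance bound for these times, and Section 9.1 shows that the ratio to $\hat\Sigma$ can be arbitrarily large.

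This leaves open how well any conversion from rates to times can do. We answer this question up to lower-order terms, for models whose matrices are not altered by measuring and whose sensors have at most $q$ outputs. With $m:=3+\log q$, our contributions are the following.

1. We construct models in which every schedule with at most $\rho$ times the planned number of measurements exceeds $\kappa\hat\Sigma$ in some direction, for any given $\kappa<(q/(e^2m^3))^{1/\rho}$.
2. For every $\rho>0$, we give a deterministic causal rule that respects this budget at every instant and keeps the covariance below $(e^9qm^2)^{1/\rho}\hat\Sigma$ throughout the horizon. The rule may take simultaneous measurements.
3. For every fixed $\rho>1$, we give a randomized rule with factor $O(q^{1/\rho}\log q)$ that respects a separate mean-rate budget for each sensor. It yields deterministic schedules for arbitrary nonnegative measurement costs.

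## 2. Related Works

**Sensor Scheduling in Kalman Filtering:** Riccati-type bounds on the mean covariance under random observations go back to Sinopoli et al. (2004) and Gupta et al. (2006). Al Ahdab et al. (2025) give the continuous-discrete version studied here. Choe & Han (2026) give a separate proof of it and add a lower bound on the mean. These results concern expectations. Maity et al. (2022) build a deterministic schedule by tracking a relaxed covariance, with an error bound that depends on the mismatch encountered. Trimpe & D'Andrea (2014) trigger measurements by variance thresholds, and our first rule is a trigger of this general kind.

**Spectral Sparsification and Rounding:** We use the barrier idea of Batson et al. (2012), which Siami et al. (2021) applied to controllability Gramians. The closest method is the online barrier algorithm of Cohen et al. (2016). It samples and reweights rank-one terms of a growing sum, never fails, and has small expected size. The state-dependent intensity in Section 8 is modelled on it. Lau & Zhou (2020) round a fixed sum of rank-one terms without reweighting, with an additive cost proportional to the dimension. In our problem measurements cannot be reweighted, and process noise makes the information matrix a nonlinear function of the schedule.

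**Covering and Higher-Rank Selection:** Sets of size at most $q$ have a covering integrality gap of at most $1+\log q$ (Lovász, 1975). It is classical that random set systems nearly attain this, and our lower bound transfers that construction to filtering. For covering by matrices, Ahlswede & Winter (2002) and Wigderson & Xiao (2008) lose the logarithm of the dimension. Kathuria (2026) proves a dimension-free signing theorem for a fixed sum of rank-$q$ matrices, with a $\sqrt{\log q}$ dependence. Replacing an operator norm by a Schatten norm at the price $q^{1/p}$ also appears in arXiv:2612.50729, which credits Song and Yue.

We know of no earlier result that determines the exponent of $q$ for a filter covariance constrained along its whole trajectory.

## 3. Notation

The symbols $\preceq$ and $\prec$ refer to the Loewner order, and $\|\cdot\|$ is the operator norm. Logarithms are natural, $z_+:=\max\{z,0\}$, and $\log^+z:=(\log z)_+$. Scalar functions act on symmetric matrices through their eigenvalues, with $B^0:=I$. We often use that $\operatorname{tr}f(B)$ is monotone in $B$ when $f$ is nondecreasing. For $q\ge1$, we set
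$$m:=3+\log q,\qquad \gamma:=\max\{1,\ \log q-3\log m-2\}.$$

## 4. Background: The Mean Covariance Bound

The state $x\in\mathbb R^n$ obeys $dx=A(t)x\,dt+\sigma(t)\,dW$ on $[0,T]$, with initial covariance $\Sigma_0\succ0$. Put $Q:=\sigma\sigma^\top$. Sensor $s\in\{1,\dots,S\}$ returns $C_s(t)x(t)+v\in\mathbb R^{q_s}$, where $v\sim\mathcal N(0,R_s(t))$ and $R_s\succ0$. Noises of different measurements are independent.

Between measurements, the CD-KF covariance satisfies $\dot\Sigma=A\Sigma+\Sigma A^\top+Q$. A measurement by sensor $s$ replaces $\Sigma$ with
$$U_s(\Sigma):=(\Sigma^{-1}+C_s^\top R_s^{-1}C_s)^{-1}=\Sigma-\Delta_s(\Sigma),$$
where $\Delta_s(\Sigma):=\Sigma C_s^\top(C_s\Sigma C_s^\top+R_s)^{-1}C_s\Sigma$.

A *plan* is a family of rates $\lambda_s(t)\ge0$. Write $\Lambda_s(t):=\int_0^t\lambda_s$ and $\Lambda:=\sum_s\Lambda_s$. The planned covariance solves
$$\frac{d\hat\Sigma}{dt}=A\hat\Sigma+\hat\Sigma A^\top+Q-\sum_s\lambda_s\Delta_s(\hat\Sigma),\qquad\hat\Sigma(0)=\Sigma_0.\tag{1}$$
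It exists and is positive definite on $[0,T]$, because $0\preceq\Delta_s(\hat\Sigma)\preceq\hat\Sigma$. Under independent Poisson measurements with these rates, $\mathbb E\Sigma(t)\preceq\hat\Sigma(t)$ (Al Ahdab et al., 2025; Choe & Han, 2026). Our proofs use only the definition (1).

## 5. The Problem Setup

The following assumption is in force throughout.

**Assumption 5.1.** The matrices $A,\sigma,C_s,R_s$ are continuous functions of time that do not depend on the measurements taken. The rates are bounded and piecewise continuous.

In the terminology of Al Ahdab et al. (2025), the matrices may depend on the unperturbed auxiliary state, such as a planned vehicle trajectory. They may not depend on a perturbed state, such as damage caused by measuring.

A *schedule* is a finite list of pairs (time, sensor). Several measurements, including repeated ones, may occur at one instant. Let $N_s(t)$ count the measurements of sensor $s$ in $[0,t]$, and let $N:=\sum_sN_s$.

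Define $\kappa^*(q,\rho)$ as the infimum of all $\kappa\ge1$ with the following property. For every model with $\max_sq_s\le q$ and every plan, some schedule satisfies
$$N(T)\le\rho\Lambda(T)\qquad\text{and}\qquad\Sigma(t)\preceq\kappa\hat\Sigma(t)\quad\text{for all }t\in[0,T].$$

**Theorem 5.2 (Optimal Pathwise Factor).** *Under Assumption 5.1, for every integer $q\ge1$ and every $\rho>0$,*
$$\max\Big\{e,\ \frac{q}{e^2m^3}\Big\}^{1/\rho}\ \le\ \kappa^*(q,\rho)\ \le\ \big(e^9qm^2\big)^{1/\rho}.$$

The lower bound is Proposition 6.2. The upper bound is Proposition 7.2 with all costs equal to one.

## 6. A Lower Bound for All Schedules

Equation (1) credits a sensor for fractions of a measurement, whereas a schedule must choose whole measurements. The following set system separates the two.

**Lemma 6.1.** *For every integer $q\ge1$ there are positive integers $n\le q$, $k$ and $d$, and sets $I_1,\dots,I_{kd}\subseteq\{1,\dots,n\}$, with two properties. Every point lies in exactly $d$ of the sets, and covering all points takes at least $k\gamma$ of the sets.*

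We let sensor $s$ read the coordinates in $I_s$, so that $C_s=\operatorname{diag}(\mathbf 1_{I_s})$.

**Proposition 6.2 (Lower Bound).** *Let $\kappa\ge1$ and $\rho>0$ satisfy $\rho\log\kappa<\gamma$. With these sensors, the following hold.*

1. *There is a time-invariant model with $A=Q=0$ and a constant plan for which every schedule with $N(T)\le\rho\Lambda(T)$ has $\Sigma_{ii}(T)>\kappa\hat\Sigma_{ii}(T)$ for some $i$.*
2. *There is a model with time-varying diagonal $A$ and a plan for which every such schedule has $\operatorname{tr}\Sigma(t)>\kappa\operatorname{tr}\hat\Sigma(t)$ for some $t$.*

Appendix B contains both proofs. The second part shows that the loss remains for running trace constraints, the kind used in the robot experiment of Al Ahdab et al. (2025).

## 7. A Deterministic Rule for the Measurement Times

We first change coordinates by $x\mapsto\hat\Sigma(t)^{-1/2}x$ and whiten each sensor's noise. This preserves the form of the model and every Loewner comparison between $\Sigma$ and $\hat\Sigma$. The new $C_s$ are continuous, and the new $A$ is bounded and piecewise continuous. In Sections 7 and 8 and their proofs, we therefore take $\hat\Sigma\equiv I$ and $R_s=I$. Put
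$$\Gamma_s:=C_s^\top C_s,\qquad \Pi_s:=\Delta_s(I)=I-(I+\Gamma_s)^{-1},\qquad H:=\sum_s\lambda_s\Pi_s.$$
Then $0\preceq\Pi_s\preceq I$ and $\operatorname{tr}\Pi_s\le q_s$, and (1) becomes
$$A+A^\top+Q=H.\tag{2}$$

Fix $\kappa>1$ and let $\beta:=1/(\kappa-1)$. Along with the filter, we propagate a matrix $Z$ with $Z(0)=I$:
$$\dot Z=AZ+ZA^\top+Q+\beta ZHZ,\qquad Z\mapsto U_s(Z)\ \text{ when sensor $s$ measures}.\tag{3}$$
The quadratic term can drive $Z$ to infinity in finite time. A schedule that prevents this meets the covariance constraint.

**Lemma 7.1 (Certificate).** *Let $\phi(z):=\kappa\beta z/(1+\beta z)$. For any schedule, as long as the solution of (3) exists, $Z(t)\succ0$ and*
$$\Sigma(t)\preceq\phi(Z(t))\prec\kappa I.$$

Let one measurement by sensor $s$ cost $w_s\in(0,1]$. Let $q\ge1$ be a real number with $q_s\le qw_s$ for all $s$. Given $\rho>0$, set
$$p:=\frac{\rho}{1+3/m},\qquad a:=\min\{1,p\},\qquad\kappa:=\big(e^2(1+qm^2)\big)^{1/p}.$$
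The function $\phi$ increases from $\phi(1)=1$ towards $\kappa$, so there is a unique $\ell>1$ with $\phi(\ell)^p=1+qm^2$. Define
$$f(z):=\frac{(\phi(z)^p-1)_+}{qm},\qquad g(z):=f(z)+a\log^+\frac z\ell,\qquad\Psi(Z):=\operatorname{tr}g(Z).$$
The term $f$ lets one poorly known direction outweigh $q$ well-known ones. The logarithm prevents escape along directions that each sensor sees only faintly.

The rule is to measure with sensor $s$ whenever
$$\Psi(Z)-\Psi(U_s(Z))\ge w_s.\tag{4}$$
Ties are broken by index, and the test is repeated after each measurement. The rule is causal, since it uses the model and the plan only up to the current time.

**Proposition 7.2 (Pathwise Bound).** *Suppose that Assumption 5.1 holds, $w_s\in(0,1]$, and $q_s\le qw_s$ for all $s$. Then rule (4) takes finitely many measurements, and for every $t\in[0,T]$,*
$$\sum_sw_sN_s(t)\le\rho\sum_sw_s\Lambda_s(t),\qquad\Sigma(t)\preceq\big(e^9qm^2\big)^{1/\rho}\,\hat\Sigma(t).$$

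The proofs are in Appendix C.

**Remark 7.3.** Suppose that a stored energy $\eta$ changes at a known rate and drops by $w_s$ at each measurement of sensor $s$. With $\rho=1$, Proposition 7.2 gives $\eta(t)\ge\hat\eta(t)$ at all times, where $\hat\eta$ is the planned energy. Any lower bound on energy that the plan satisfies then holds for the schedule.

## 8. A Randomized Rule with Sensor-Specific Rates

Rule (4) may shift effort between sensors, and its factor grows with the ratio between costs. For $\rho>1$, randomization removes both drawbacks.

Fix $p\ge1$. In the coordinates of Section 7, define
$$J_s:=(I+C_sC_s^\top)^{-1/2},\qquad r_s(Z):=\big\|J_s(I+C_sZC_s^\top)J_s\big\|.$$
Sensor $s$ takes *base* measurements according to an independent Poisson process of rate $p\lambda_s(t)$. It also takes *extra* measurements with intensity $p\beta\lambda_s(t)\,r_s(Z(t^-))$. The matrix $Z$ follows (3) and is updated at both kinds of measurement.

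**Proposition 8.1 (Sensor-Specific Rates).** *Suppose that Assumption 5.1 holds, $\max_sq_s\le q$, and $1\le p<\rho$. Run the rule with*
$$\kappa:=1+\frac{p\,q^{1/p}}{\rho-p}.$$

1. *Almost surely, the schedule is finite and $\Sigma(t)\preceq\kappa\hat\Sigma(t)$ for all $t$.*
2. *The expected number of measurements of sensor $s$ in any measurable set $\mathcal T\subseteq[0,T]$ is at most $\rho\int_{\mathcal T}\lambda_s$.*
3. *The mean bound $\mathbb E\Sigma(t)\preceq\hat\Sigma(t)$ holds for all $t$.*

*Consequently, for any bounded measurable costs $c_s(t)\ge0$, some deterministic schedule satisfies $\Sigma\preceq\kappa\hat\Sigma$ on $[0,T]$ at total cost at most $\rho\sum_s\int_0^Tc_s\lambda_s$.*

The proof is in Appendix D.

**Remark 8.2.** If $q\ge2$ and $1/\rho+1/\log q\le1$, the choice $1/p=1/\rho+1/\log q$ gives
$$\kappa=1+\frac e\rho\,q^{1/\rho}\log q.$$
The exponent $1/\rho$ cannot be lowered. Indeed, any rule with properties 1 and 2 has a realization that satisfies both the covariance bound and $N(T)\le\rho\Lambda(T)$, so Proposition 6.2 applies.

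## 9. Examples

### 9.1. Quantized Measurement Times

The quantization rule of Al Ahdab et al. (2025) has no finite factor, even for $q=1$ and even when applied to the rates $\rho\lambda$. Take an integer $T$ and
$$A=2\pi\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad Q=0,\quad C=(1\ \ 0),\quad R=1,\quad\Sigma_0=I,\quad\lambda\equiv1/\rho.$$
The quantized times are $\frac12,\frac32,\dots,T-\frac12$. Every measurement sees $-x_1(0)$, so $\Sigma_{22}(T)=1$.

In the rotating frame, with $c(t)=(\cos2\pi t,\sin2\pi t)^\top$, equation (1) gives
$$\frac{d}{dt}\hat\Sigma^{-1}=\frac{\lambda cc^\top}{1+c^\top\hat\Sigma c}\succeq\frac\lambda2cc^\top.$$
Hence $\Sigma_{22}(T)/\hat\Sigma_{22}(T)\ge1+T/(4\rho)$. Under rule (4), the ratio is bounded independently of $T$.

### 9.2. A Stationary Plan

The lower bound persists over long horizons. Use the sensors of Section 6, put $\varepsilon=1/m$, and take
$$A=\tfrac12I,\qquad Q=R_s=\varepsilon I,\qquad\Sigma_0=I,\qquad\lambda_s=(1+\varepsilon)^2/d.$$
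Then $\hat\Sigma\equiv I$. Let $T$ be any positive integer multiple of $h:=\gamma/(\rho(1+\varepsilon)^3)$.

The budget $\rho\Lambda(T)$ allows fewer than $k\gamma$ measurements per window of length $h$ on average. Some window therefore leaves a coordinate unobserved, and its variance reaches at least $\varepsilon(e^h-1)$. Since $\gamma\le m$, we have $\rho h\ge\gamma-3$. For fixed $\rho$, the peak variance is again at least $q^{1/\rho}$ up to logarithmic factors.

## 10. Conclusion

When measuring does not alter the model, the Poisson mean covariance bound can be turned into a guarantee at all times and in all directions. With $\rho$ times the planned number of measurements, the best worst-case factor satisfies $\rho\log\kappa^*=\log q+O(\log\log q)$. Static, independent coordinates already force this loss, and general dynamics add only lower-order terms.

We have not optimized the constants or determined the coefficient of $\log\log q$. The guarantee for sensor-specific rates is proved only for $\rho>1$. Sensors that degrade with use remain outside the analysis.

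## A. Trace Inequalities for the Kalman Update

**Lemma A.1.** *Let $Z\succ0$ and $\Gamma\succeq0$. Put $\Pi=I-(I+\Gamma)^{-1}$ and $Z'=(Z^{-1}+\Gamma)^{-1}$.*

*(a) If $f(z)=h(1/z)$, where $h:(0,\infty)\to[0,\infty)$ is convex and vanishes on $[1,\infty)$, then*
$$\operatorname{tr}f(Z)-\operatorname{tr}f(Z')\ge\operatorname{tr}\big(\Pi f(Z)\big).$$

*(b) If $\ell\ge1$ and $E=(Z/\ell-I)_+$, then*
$$\operatorname{tr}\log^+(Z/\ell)-\operatorname{tr}\log^+(Z'/\ell)\ge\log\big(1+\operatorname{tr}(\Pi E)\big).$$

*Proof.* (a) Put $Y=Z^{-1}$. By piecewise linear interpolation, $h$ agrees on the spectra of $Y$ and $Y+\Gamma$ with a nonnegative combination of functions $(c-y)_+$, where $0<c\le1$. It suffices to treat one such function.

Then $F:=h(Y)$ satisfies $0\preceq F\preceq I$ and $F\succeq cI-Y$. Let $P$ be the orthogonal projection onto the positive eigenspace of $cI-Y-\Gamma$. We have
$$\operatorname{tr}h(Y+\Gamma)=\operatorname{tr}\big(P(cI-Y-\Gamma)\big)\le\operatorname{tr}(FP)-\operatorname{tr}(P\Gamma P)\le\operatorname{tr}\big(F(P-P\Gamma P)\big).$$
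With $M=I+\Gamma$, expanding $(M^{-1}-P)M(M^{-1}-P)\succeq0$ gives $P-P\Gamma P\preceq M^{-1}=I-\Pi$. Thus $\operatorname{tr}h(Y+\Gamma)\le\operatorname{tr}F-\operatorname{tr}(\Pi F)$.

(b) Put $G=(I+E)^{-1}+\Gamma$. Since $Z/\ell\preceq I+E$ and $\ell\ge1$, we have $Z'/\ell\preceq G^{-1}$. Also $G\preceq I+\Gamma$. Therefore
$$\operatorname{tr}\log^+(Z'/\ell)\le\operatorname{tr}\log^+(G^{-1})=\operatorname{tr}\log^+G-\log\det G\le\log\det(I+\Gamma)-\log\det G.$$
As $\operatorname{tr}\log^+(Z/\ell)=\log\det(I+E)$, the difference in (b) is at least
$$\log\det\big((I+E)G(I+\Gamma)^{-1}\big)=\log\det(I+E\Pi).$$
The eigenvalues of $E\Pi$ are nonnegative, so $\det(I+E\Pi)\ge1+\operatorname{tr}(E\Pi)$. ∎

**Lemma A.2.** *If $0\preceq G\preceq B$ and $p\ge1$, then $\operatorname{tr}B^p-\operatorname{tr}(B-G)^p\ge\operatorname{tr}(B^{p-1}G)$.*

*Proof.* Write $B-G=B^{1/2}MB^{1/2}$ with $0\preceq M\preceq I$. The Lieb–Thirring inequality (see Araki, 1990) states that $\operatorname{tr}(B^{1/2}MB^{1/2})^p\le\operatorname{tr}(B^pM^p)$ for $B,M\succeq0$ and $p\ge1$. Since $M^p\preceq M$, the right side is at most $\operatorname{tr}(B^pM)=\operatorname{tr}(B^{p-1}(B-G))$. ∎

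## B. Proof of Lemma 6.1 and Proposition 6.2

*Proof of Lemma 6.1.* If $\gamma=1$, take $n=k=d=1$. Otherwise $L:=\log q$ satisfies $L>3+3\log m$. Take $n=q$, $k=\lceil L\rceil\le m$, $d=k^2$ and $S=k^3$. Let each point independently choose $d$ of the $S$ sets uniformly at random and join them.

Put $j=\lfloor(k-2)(L-3\log k)\rfloor$, so that $0\le j\le k^2$. A fixed family of $j$ sets misses a given point with probability
$$\prod_{i=0}^{j-1}\Big(1-\frac d{S-i}\Big)\ge\Big(1-\frac1{k-1}\Big)^j\ge e^{-j/(k-2)}\ge\frac Sq.$$
The family therefore covers all $q$ points with probability at most $e^{-S}$. There are at most $2^S$ families, so for some outcome no $j$ sets form a cover. Every cover then has size at least
$$j+1>(k-2)(L-3\log k)\ge k(L-3\log k)-2L\ge k\gamma.\qquad∎$$

*Proof of Proposition 6.2.* For part 1, choose $\kappa'>\kappa$ and $\varepsilon>0$ such that
$$T:=\log\kappa'+\varepsilon(\kappa'-1)<\gamma/\rho.$$
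Take $A=Q=0$, $\Sigma_0=I$, $R_s=\varepsilon I$ and $\lambda_s=1/d$. Then $\Lambda(T)=kT$. Since $\sum_s\lambda_sC_s=I$, the solution of (1) is $\hat\Sigma=vI$ with $\dot v=-v^2/(v+\varepsilon)$. Integration gives $\log(1/v)+\varepsilon(1/v-1)=t$, so $v(T)=1/\kappa'$.

A schedule within the budget has $N(T)\le\rho kT<k\gamma$. By Lemma 6.1 it never observes some coordinate $i$. The coordinates are independent, so $\Sigma_{ii}(T)=1>\kappa\hat\Sigma_{ii}(T)$.

For part 2, append $n$ unit intervals on which all rates vanish. This leaves the budget unchanged. On the $i$-th interval, let $A(t)=\alpha_i(t)e_ie_i^\top$. Choose $\alpha_i$ continuous and zero at the endpoints, with integral $\log b$ over the first half and $-\log b$ over the second.

Again some coordinate $i$ is never observed. At the midpoint of the $i$-th interval,
$$\operatorname{tr}\Sigma\ge b^2,\qquad\operatorname{tr}\hat\Sigma=(b^2+n-1)/\kappa'.$$
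The ratio exceeds $\kappa$ when $b$ is large enough. ∎

## C. Proof of Lemma 7.1 and Proposition 7.2

*Proof of Lemma 7.1.* Between measurements $\dot Z\succeq AZ+ZA^\top$, and each $U_s$ preserves positive definiteness. Hence $Z\succ0$.

Put $\theta=1/\kappa$, $Y=Z^{-1}$ and $\bar Y=\theta I+(1-\theta)Y$, so that $\bar Y^{-1}=\phi(Z)$. By (3) and (2),
$$\dot Y=-YA-A^\top Y-YQY-\beta H,\qquad0=-A-A^\top-Q+H.$$
Add these with weights $1-\theta$ and $\theta$. The terms in $H$ cancel because $(1-\theta)\beta=\theta$, leaving
$$\dot{\bar Y}=-\bar YA-A^\top\bar Y-\bar YQ\bar Y-\theta(1-\theta)(I-Y)Q(I-Y).$$
It follows that $D:=\bar Y^{-1}-\Sigma$ satisfies $\dot D\succeq AD+DA^\top$. By variation of constants, $D\succeq0$ is preserved between measurements.

At a measurement, $\bar Y$ increases by $(1-\theta)\Gamma_s$ while $\Sigma^{-1}$ increases by $\Gamma_s$. Thus $\Sigma^{-1}\succeq\bar Y$ is preserved there too. Finally, $D(0)=0$ and $\phi<\kappa$. ∎

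*Proof of Proposition 7.2.*

**Growth of the potential.** Let $\tilde g$ be $C^1$, nondecreasing and zero on $(-\infty,1]$. Between measurements, (2) and (3) give
$$\frac d{dt}\operatorname{tr}\tilde g(Z)=\operatorname{tr}\big(H(Z+\beta Z^2)\tilde g'(Z)\big)-\operatorname{tr}\big(Q(Z-I)\tilde g'(Z)\big).$$
The last trace is nonnegative.

Extend $g$ by zero to the left and take $\tilde g(z)=\delta^{-1}\int_{z-\delta}^zg$. As $\delta\downarrow0$, we have $\tilde g\to g$, and $\tilde g'$ converges pointwise and locally boundedly to the left derivative $g'_-$. By dominated convergence, on any interval $[t_1,t_2]$ free of measurements,
$$\Psi(Z(t_2))-\Psi(Z(t_1))\le\int_{t_1}^{t_2}\sum_s\lambda_s\operatorname{tr}\big(\Pi_s\psi(Z)\big)\,dt,\tag{5}$$
where $\psi(z):=z(1+\beta z)g'_-(z)$.

**A scalar bound.** Put $u=\beta\ell$. The relation $\phi(\ell)=\kappa e^{-2/p}$ gives $u=1/(e^{2/p}-1)\le p/2$. Consequently,
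$$a(1+u)\le2p,\qquad au(e^{1/a}-1)\le p.\tag{6}$$
For the second inequality, use $u(e^{1/p}-1)\le1$ when $p\le1$, and $u(e-1)\le p$ when $p\ge1$.

Since $z(1+\beta z)\phi'(z)=\phi(z)$, we have
$$\psi(z)=p\Big(f(z)+\frac1{qm}\Big)\mathbf 1_{\{z>1\}}+a(1+u)\mathbf 1_{\{z>\ell\}}+au\Big(\frac z\ell-1\Big)_+.$$
Also $f(\ell)=m$, so $\mathbf 1_{\{z>\ell\}}\le f(z)/m$. With (6), this yields
$$\psi(z)\le\frac p{qm}+p\Big(1+\frac2m\Big)f(z)+au\Big(\frac z\ell-1\Big)_+.\tag{7}$$

**A sensor that does not trigger.** Suppose that (4) fails for sensor $s$. Let $d_1,d_2\ge0$ be the decreases of $\operatorname{tr}f(Z)$ and $a\operatorname{tr}\log^+(Z/\ell)$ under $U_s$. Then $d_1+d_2<w_s\le1$.

The function
$$f(1/y)=\frac{\big((\theta+(1-\theta)y)^{-p}-1\big)_+}{qm}$$
is convex in $y$ and vanishes for $y\ge1$. Lemma A.1(a) therefore gives $\operatorname{tr}(\Pi_sf(Z))\le d_1$. Lemma A.1(b) and convexity of the exponential give
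$$\operatorname{tr}\big(\Pi_s(Z/\ell-I)_+\big)\le e^{d_2/a}-1\le d_2(e^{1/a}-1).$$
Combining these with (6), (7) and $\operatorname{tr}\Pi_s\le qw_s$, we obtain
$$\operatorname{tr}\big(\Pi_s\psi(Z)\big)\le\frac{pw_s}m+p\Big(1+\frac2m\Big)d_1+pd_2\le p\Big(1+\frac3m\Big)w_s=\rho w_s.\tag{8}$$

**The budget.** The left side of (4) is continuous in $(t,Z)$. From a state where no sensor triggers, the rule thus follows (3) until the first trigger, and (8) holds for all sensors in the meantime. Each measurement lowers $\Psi$ by at least its cost. Since $\Psi(I)=0$, inequalities (5) and (8) imply
$$\sum_sw_sN_s(t)+\Psi(Z(t))\le\rho\sum_sw_s\Lambda_s(t)\tag{9}$$
for as long as the construction is defined, including after each individual measurement.

Because $\Psi\ge0$ and $\min_sw_s>0$, inequality (9) bounds the number of measurements. Because $\Psi(Z)\ge a\log^+(\|Z\|/\ell)$, it also bounds $Z$. The construction therefore reaches $T$, and (9) gives the budget claim.

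**The covariance.** Lemma 7.1 gives $\Sigma\preceq\kappa\hat\Sigma$ on $[0,T]$. Finally,
$$\rho\log\kappa=\Big(1+\frac3m\Big)\big(2+\log(1+qm^2)\big)\le\Big(1+\frac3m\Big)(m+2\log m)\le\log q+2\log m+9,$$
where the last step uses $(\log m)/m\le1/e$. ∎

## D. Proof of Proposition 8.1

Generate the extra measurements by thinning Poisson random measures that are independent of the base measurements. Their intensities are then unchanged when we condition on all base measurements.

The definition of $r_s$ gives $I+C_sZC_s^\top\preceq r_s(Z)(I+C_sC_s^\top)$. Inverting this inequality yields
$$Z\Pi_sZ\preceq r_s(Z)\Delta_s(Z).\tag{10}$$

**No escape.** For $b>n$, let $\tau_b$ be the first time at which $\operatorname{tr}Z\ge b$. Before $\tau_b$ all intensities are bounded. Base measurements decrease $\operatorname{tr}Z$. By (10) and $p\ge1$, the mean decrease from extra measurements is at least the growth from the quadratic term in (3). The drift of $\operatorname{tr}Z$ is thus at most $2\|A\|\operatorname{tr}Z+\operatorname{tr}Q$.

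Grönwall's inequality bounds $\mathbb E\operatorname{tr}Z(T\wedge\tau_b)$ independently of $b$, so $\mathbb P(\tau_b\le T)\to0$ as $b\to\infty$. Almost surely, $Z$ is bounded and the schedule is finite. Part 1 now follows from Lemma 7.1.

**A moment bound.** Fix $\tau\in[0,T]$ and deterministic matrices $X_\tau\in\mathbb R^{n\times j}$ and $D_\tau\succeq0$ of size $j\times j$. We claim that
$$\mathbb E\operatorname{tr}\big(X_\tau^\top Z(\tau)X_\tau+D_\tau\big)^p\le\operatorname{tr}\big(X_\tau^\top X_\tau+D_\tau\big)^p.\tag{11}$$

Define $X(t)$ and $D(t)$ backwards from these terminal values, using only the base measurements. Between them, let $\dot X=-A^\top X$ and $\dot D=-X^\top QX$. At a base measurement of sensor $s$, let
$$X(t^-)=(I-\Pi_s)X(t),\qquad D(t^-)=D(t)+X(t)^\top(\Pi_s-\Pi_s^2)X(t).$$
Then $D\succeq0$ throughout. Put $B=X^\top ZX+D$ and $\hat B=X^\top X+D$.

*Forward in time.* Condition on the base measurements, so that $X$ and $D$ are deterministic. Between measurements, $\dot B=\beta X^\top ZHZX$.

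The Kalman gain minimizes the updated covariance. Comparing it with the gain $C_s^\top J_s^2$ gives
$$U_s(Z)\preceq(I-\Pi_s)Z(I-\Pi_s)+\Pi_s-\Pi_s^2.$$
Hence $B$ does not increase at a base measurement.

At an extra measurement, $B$ decreases by $G_s:=X^\top\Delta_s(Z)X$, and $0\preceq G_s\preceq B$. Away from the base times, the drift of $\operatorname{tr}B^p$ is
$$p\beta\sum_s\lambda_s\Big[\operatorname{tr}\big(B^{p-1}X^\top Z\Pi_sZX\big)-r_s(Z)\big(\operatorname{tr}B^p-\operatorname{tr}(B-G_s)^p\big)\Big].$$
This is nonpositive by (10) and Lemma A.2. Stopping at $\tau_b$ and applying Fatou's lemma gives
$$\mathbb E\big[\operatorname{tr}B(\tau)^p\,\big|\,\text{base measurements}\big]\le\operatorname{tr}B(0)^p=\operatorname{tr}\hat B(0)^p.\tag{12}$$

*Backward in time.* Read backwards from $\tau$, the base measurements are again Poisson with rates $p\lambda_s$, and $(X,D)$ is adapted to them. Put $\hat G_s=X^\top\Pi_sX$, so that $0\preceq\hat G_s\preceq\hat B$.

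By (2), $\hat B$ grows in reversed time at rate $\sum_s\lambda_s\hat G_s$. At a base measurement it decreases by $\hat G_s$, because $(I-\Pi_s)^2+\Pi_s-\Pi_s^2=I-\Pi_s$. The reversed-time drift of $\operatorname{tr}\hat B^p$ is
$$p\sum_s\lambda_s\Big[\operatorname{tr}\big(\hat B^{p-1}\hat G_s\big)-\big(\operatorname{tr}\hat B^p-\operatorname{tr}(\hat B-\hat G_s)^p\big)\Big],$$
which is nonpositive by Lemma A.2. The jumps of $X$ are contractions, so $X$ and $\hat B$ are bounded by deterministic constants. Therefore $\mathbb E\operatorname{tr}\hat B(0)^p\le\operatorname{tr}\hat B(\tau)^p$. Together with (12), this proves (11).

**The rates.** Apply (11) with $X_\tau=C_s^\top J_s$ and $D_\tau=J_s^2$, evaluated at time $\tau$. Then $X_\tau^\top X_\tau+D_\tau=I_{q_s}$, so $\mathbb E\,r_s(Z(\tau))^p\le q$. By Jensen's inequality, the mean intensity of sensor $s$ at time $\tau$ is at most
$$p\lambda_s(\tau)\big(1+\beta q^{1/p}\big)=\rho\lambda_s(\tau).$$
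This proves part 2.

**The mean covariance.** Taking $j=1$ and $D_\tau=0$ in (11) and applying Jensen's inequality gives $\mathbb EZ(\tau)\preceq I$. The harmonic–arithmetic mean inequality gives $\phi(z)\le\theta+(1-\theta)z$, where $\theta=1/\kappa$. Lemma 7.1 then yields $\mathbb E\Sigma(\tau)\preceq I$, which is part 3.

Finally, part 2 bounds the expected total cost by $\rho\sum_s\int_0^Tc_s\lambda_s$. The realized cost is at most this value with positive probability, and part 1 holds almost surely. Some realization therefore has both properties. ∎
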